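# Enclosing Rectangles and Minimum-Product Paths in Acyclic Networks Take $n^{\Theta(\log n)}$ Time under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** We study three problems that depend only on a planar projection of the path polytope of an acyclic network with $n$ nodes. They are to enclose the projection in a rectangle of minimum area, to find a path minimizing the product of two positive costs, and to find a path minimizing mean plus standard deviation. The parametric method solves each in $n^{O(\log n)}$ time. Assuming the Exponential Time Hypothesis, we prove that each requires $n^{\Omega(\log n)}$ time, even for planar networks with weights of $O(\log^2 n)$ bits. For a product of any fixed number $p\ge2$ of costs, the exponent is $\Theta(p\log n)$ under the same hypothesis. For general polytopes given by linear inequalities, the rectangle problem is NP-hard.

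**Keywords** global minimization, multiplicative programming, parametric shortest path, stochastic shortest path, computational complexity

## 1 Introduction

Kuno [10] finds a minimum-area rectangle enclosing a planar projection of a polytope by tracing the boundary of the projection with the parametric simplex method. He shows that this takes polynomial time on the average. The same method minimizes a product of two linear functions [9] and other quasiconcave functions of rank two. We ask whether any algorithm can do substantially better in the worst case.

Over general polytopes, minimizing a product is NP-hard, by Matsui [12]. Shortest path problems have remained in a different position. Gusfield [6] showed that a parametric shortest path problem on $n$ nodes has $n^{O(\log n)}$ breakpoints, so its rank-two versions are unlikely to be NP-hard. Nikolova, Kelner, Brand and Mitzenmacher [17] obtained an algorithm of this running time for maximizing the probability of arriving on time. Polynomial algorithms are known when one cost vector is binary [11], and there are fully polynomial approximation schemes [5,8,15,16].

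Carstensen [1] showed that $n^{\Omega(\log n)}$ breakpoints can occur. Mulmuley and Shah [14] achieved this with short weights, and Gajjar and Radhakrishnan [4] with planar networks. These examples restrict only algorithms that list the breakpoints. To our knowledge, there was neither a polynomial algorithm for the minimum-product and risk-averse path problems nor complexity-theoretic evidence against one.

We prove that, under the Exponential Time Hypothesis (ETH), listing the breakpoints is optimal up to a constant factor in the exponent. Merely excluding polynomial time needs only the weaker assumption FPT $\ne$ W[1].

Our construction takes from [1,4,14] the idea of a recursion on shifted and mirrored copies of a network. From [4] it takes the use of a convex shifting cost to obtain planarity. Testing a projection against a parabola goes back to Pardalos and Vavasis [18] and Matsui [12]. The new ingredient is a recursion that puts $n^{\Omega(\log n)}$ vertices *exactly* on a parabola, keeps the remaining paths above it, and allows the vertices on it to be filtered by deleting arcs.

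Section 2 gives this construction and applies it to the rectangle problem. Section 3 treats products, risk-averse paths and a general class of curved objectives of fixed rank. Section 4 contains some remarks.

## 2 Minimum-Area Rectangle Enclosing the Projection of a Path Polytope

### 2.1 Formulation of the problem

A *network* is an acyclic digraph with $n$ nodes, a source, a sink, and a rational weight $w_e\in R^p$ on each arc $e$. Parallel arcs are understood to be subdivided. A *path* runs from the source to the sink, and its weight is the sum of its arc weights. Let

$$D=\{(x,y)\mid y \text{ is a nonnegative unit flow from source to sink},\ x=\textstyle\sum_e y_ew_e\}. \tag{2.1}$$

The projection $\tilde D$ of $D$ onto the $x$-space is the convex hull of the path weights.

For $p=2$ put $f(\xi)=\max_{x\in\tilde D}\xi^tx-\min_{x\in\tilde D}\xi^tx$. The least area of a rectangle enclosing $\tilde D$ is the value of

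$$\mathrm P\ \left|\ \begin{array}{ll}\text{minimize}&F(s)=\dfrac{f(s,-1)\,f(1,s)}{1+s^2}\\ \text{subject to}&-1\le s\le1.\end{array}\right. \tag{2.2}$$

We first record the upper bound, for which we claim no novelty. The argument is a parametric simulation in the style of Megiddo [13]. Upper bounds omit a factor polynomial in the bit length of the weights.

**Theorem 2.1** *For fixed $p$, a list of paths whose weights include all vertices of $\tilde D$ can be computed in $n^{O(p\log n)}$ time. In particular,* P *can be solved in $n^{O(\log n)}$ time.*

*Proof* Give arc $e$ the length $\xi^tw_e$. At stage $i$ we keep open polyhedral cones of vectors $\xi$ whose closures cover $R^p$. For each cone and each pair of nodes, we store a connection of at most $2^i$ arcs that is shortest throughout the cone, if there is any connection of that many arcs.

Stage $i+1$ compares at most $n$ candidates for each pair. The comparisons define at most $n^4$ hyperplanes. These split each cone into $n^{O(p)}$ cones, which linear programming can list. We stop after $\lceil\log_2n\rceil$ stages. Each vertex of $\tilde D$ is the unique minimizer for an open set of $\xi$, so it is found.

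For $p=2$, an optimal rectangle has a side along an edge of $\tilde D$ [3], and we try every edge. □

The lower bounds start from the clique problem. ETH implies that, for some $\alpha_1>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in $O(2^{\alpha_1\nu})$ time [7]. We apply a standard grouping argument [2].

Fix $r\ge1$, put $k=\lceil\sqrt{\nu/r}\,\rceil$, and split the vertices into $rk$ groups of size at most $k$. Form a graph whose vertices are the proper colorings of the groups, and join compatible colorings of different groups. Its $rk$-cliques are the 3-colorings of the original graph. Since $rk^2\le2\nu$ for large $\nu$, ETH has the following consequence.

**(E)** There is $\alpha_0>0$ such that, for each fixed $r\ge1$, no algorithm decides in $O(2^{\alpha_0rk^2})$ time whether a graph with at most $rk3^k$ vertices has an $rk$-clique.

Throughout, $H$ is a graph without loops on the vertices $0,\dots,m-1$, where $m\ge2$.

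### 2.2 Networks whose projections touch a parabola

Fix a positive integer $W$. A *ladder* is a sequence of layers, and a *route* chooses a value $R\in\{0,\dots,W\}$ in each layer.

Each value in a layer has a cost. It is a polynomial of degree at most two in a parameter $\lambda\in R^r$, and its quadratic part does not depend on $R$. The *step* between consecutive layers, from $R$ to $R'$, is of one of two kinds:

- A *tied* step requires $R'=R$ and costs nothing.
- Any other step allows every $R'$ and costs $-w(aR+bR')^2$, with constants $w,a,b\ge0$.

The cost of a route is the sum of its layer and step costs. In our ladders the quadratic parts add up to $\|\lambda\|^2$, so this cost has the form

$$\|\lambda\|^2-2c^t\lambda+d. \tag{2.3}$$

We call $(c,d)$ the *weight* of the route. The minimum of (2.3) over $\lambda$ is $d-\|c\|^2$. Until Section 3 we use only $r=1$.

Put

$$\beta=100W,\qquad \delta_j=\beta^{-j},\qquad t(z)=\sum_{i=1}^jz_i\delta_i\quad\text{for } z\in Z^j.$$

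If $z\ne z'$ both have all entries in $[-W,W]$, then $t(z)-t(z')$ is a nonzero multiple of $\delta_j$. Hence

$$|t(z)-t(z')|\ge\delta_j. \tag{2.4}$$

The next procedure builds a ladder $G_j(\eta)$ for $|\eta|\le4\delta_{j+1}$. It also labels each layer with a subset of $\{1,\dots,j\}$.

**Procedure A$(j,\eta)$**

1° If $j=0$, return one layer, with label $\emptyset$ and cost $(\lambda+\eta R)^2$.

2° Build $G_{j-1}(2\eta+2\delta_j)$ and $G_{j-1}(-2\delta_j)$, and halve all their costs. Add $j$ to every label of the second. Join the first to the second by a step of cost

$$-\big((\eta+\delta_j)R+\delta_jR'\big)^2.$$

Call the result $L_j(\eta)$.

3° Join $L_j(\eta)$ by a tied step to a reversed copy of itself. Halve all costs and return the result as $G_j(\eta)$. □

The recursion is well defined because $0<\eta+\delta_j\le2\delta_j$. The ladder $G_j(\eta)$ has $4^j$ layers. Every subset occurs as a label, and the first and last labels are $\emptyset$.

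A route of $G_j(\eta)$ or $L_j(\eta)$ is *standard*, with *start* $R$ and *digits* $z\in Z^j$, if its value on every layer with label $S$ is

$$R+\sum_{i\in S}z_i.$$

Such a route exists whenever all these numbers lie in $[0,W]$. Its digits then lie in $[-W,W]$.

**Theorem 2.2** *The standard route of $G_j(\eta)$ with start $R$ and digits $z$ costs*

$$(\lambda+\eta R-t(z))^2. \tag{2.5}$$

*Every nonstandard route costs at least $\delta_j^2/5$ for all real $\lambda$.*

*Proof* For $j=0$ every route is standard and (2.5) holds. Assume the theorem for $j-1$. In particular, all routes at that level have nonnegative cost. We shall use

$$\frac{X^2+Y^2}{2}=\Big(\frac{X+Y}2\Big)^2+\Big(\frac{X-Y}2\Big)^2. \tag{2.6}$$

First consider a route of $L_j(\eta)$ whose middle step goes from $R$ to $R'$. This step costs $-\omega^2$, where

$$0\le\omega=(\eta+\delta_j)R+\delta_jR'\le3W\delta_j=0.03\,\delta_{j-1}.$$

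If either half is nonstandard, the route costs at least $\delta_{j-1}^2/10-\omega^2\ge\delta_j^2$.

Otherwise the halves have starts $R,R'$ and digits $y,y'$. Put $\Delta=(t(y)-t(y'))/2$. Apply (2.6) to

$$X=\lambda+2(\eta+\delta_j)R-t(y),\qquad Y=\lambda-2\delta_jR'-t(y').$$

Since $(X-Y)/2=\omega-\Delta$, the route costs

$$\Big(\lambda+\eta R-(R'-R)\delta_j-\frac{t(y)+t(y')}2\Big)^2+\Delta(\Delta-2\omega). \tag{2.7}$$

If $y\ne y'$, then $|\Delta|\ge\delta_{j-1}/2$ by (2.4), and (2.7) is at least $0.22\,\delta_{j-1}^2\ge\delta_j^2$. If $y=y'$, the route is standard with digits $z=(y,R'-R)$, and (2.7) equals (2.5). Thus standard routes of $L_j(\eta)$ cost (2.5), and all others cost at least $\delta_j^2$.

Now consider a route of $G_j(\eta)$, and read its second half backwards. If either half is nonstandard, the cost is at least $\delta_j^2/2$. Otherwise let the halves have starts $R,R''$ and digits $z,z'$. The tied step gives $R+z_j=R''+z'_j$.

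If $z=z'$, then $R=R''$, so the route is standard and costs (2.5). If $z\ne z'$, then (2.4) and (2.6) bound its cost below by

$$\tfrac14(\delta_j-|\eta|W)^2\ge\tfrac14(0.96\,\delta_j)^2\ge\delta_j^2/5.$$

This completes the induction. □

We may *restrict* a layer by forbidding some of its values. This only removes routes.

**Lemma 2.3** *A restricted ladder with $\ell$ layers can be converted into a planar network with $\Theta(\ell W^2)$ nodes (for $\ell\ge4$ and the ladders used here), whose source and sink lie on the outer face, such that:*

*(i) the weight of each route is the weight of a path;*

*(ii) each path has weight $(c,d')$, where $(c,d)$ is the weight of some route and $d'\ge d$.*

*Proof* Draw the layers from left to right. Represent each permitted value $R$ by a horizontal arc at height $R$, carrying that value's contribution to $(c,d)$. Represent a tied step by horizontal arcs of weight zero.

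For any other step, write

$$-w(aR+bR')^2=wab(R-R')^2-wa(a+b)R^2-wb(a+b)R'^2.$$

Add the last two terms to the $d$-weights of the arcs of the two adjacent layers. For the first term, insert $2W+1$ columns of nodes at heights $0,\dots,W$, with horizontal arcs of weight zero in each of the $2W$ gaps.

For $i=1,\dots,W$, give gap $i$ arcs going up by one, and gap $W+i$ arcs going down by one. These arcs have $c=0$ and $d=wab(2i-1)$. No arcs cross. A change of height by $\pm h$ needs $h$ moves of the same kind in different gaps. Its least $d$-weight is therefore

$$wab\,(1+3+\dots+(2h-1))=wab\,h^2.$$

Finally, join the source to the first layer and the last layer to the sink. The node count follows because a constant fraction of the steps in our ladders are not tied. □

For each $\lambda$, the minimum of (2.3) over paths thus equals its minimum over routes.

### 2.3 Worst-case complexity of P

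For a polygon $\Gamma$ in the $(c,d)$-plane, define

$$\Phi(\lambda)=\min_{(c,d)\in\Gamma}(\lambda^2-2c\lambda+d),\qquad \Phi^*=\max_{|\lambda|\le1/4}\Phi(\lambda). \tag{2.8}$$

We first encode the $k$-clique problem in $\Phi^*$, and then encode $\Phi^*$ in the area of a rectangle.

Let $W=km$ and $\theta_j=\delta_j/8$. For $1\le j\le k$ and each integer $h$ with $|h|\le2\beta$, obtain a ladder $G_{j,h}$ from $G_j(0)$ as follows. Restrict the first layer and the layers with label $\{j\}$ to the value $0$. Replace $\lambda$ by $\lambda-h\theta_j$, and subtract $\theta_j^2/4$ from the cost of the first layer. A standard route of $G_{j,h}$ has digits $(y,0)$ and costs

$$(\lambda-h\theta_j-t(y))^2-\theta_j^2/4. \tag{2.9}$$

The following ladders are called *tests*:

(a) $G_{j,h}$ itself, provided $|h-8v|\ge2$ for every vertex $v$ of $H$.

(b) For $i<j$ and a vertex $u$, the ladder $G_{j,h}$ with the layers labeled $\{i\}$ restricted to $u$, provided $|h-8v|\ge2$ for every neighbor $v$ of $u$. We say that this test *prescribes* $u$ at $i$.

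Convert the tests by Lemma 2.3 and connect them in parallel. Let $\Gamma$ be the convex hull of the path weights, and put $\gamma=\delta_k^2/100$.

**Lemma 2.4** *If $H$ has a $k$-clique, then $\Phi^*\ge\gamma$. Otherwise $\Phi^*\le0$.*

*Proof* Let $z=(z_1,\dots,z_k)$ list a clique, and put $\lambda=t(z)$. For every $j\ge0$,

$$0\le\sum_{i>j}z_i\delta_i\le\sum_{i>j}(m-1)\delta_i\le m\delta_{j+1}\le\delta_j/100. \tag{2.10}$$

In particular $|\lambda|\le1/4$. For a test derived from $G_{j,h}$, put

$$e=\lambda-h\theta_j-t(z_1,\dots,z_{j-1}).$$

Then $|e|\le0.26\,\delta_{j-1}$. Unless the test prescribes some $u\ne z_i$ at $i$, its definition gives $|h-8z_j|\ge2$. In that case (2.10) gives $|e|\ge\theta_j$.

Consider a standard route of the test, with digits $(y,0)$. If $y=(z_1,\dots,z_{j-1})$, the square in (2.9) is $e^2\ge\theta_j^2$. For any other $y$, it is at least $(0.74\,\delta_{j-1})^2\ge\theta_j^2$ by (2.4). A nonstandard route costs at least $\delta_j^2/5-\theta_j^2/4$ by Theorem 2.2. Hence every route costs at least $3\theta_j^2/4\ge\gamma$.

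Conversely, suppose that $|\lambda|\le1/4$ and $\Phi(\lambda)>0$. We construct cliques $(z_1,\dots,z_j)$ with

$$|\lambda-t(z_1,\dots,z_j)|\le2\theta_j.$$

For $j=0$ this is the assumption on $\lambda$. Given $y=(z_1,\dots,z_{j-1})$, let $h$ be an integer nearest to $(\lambda-t(y))/\theta_j$. Then $|h|\le2\beta$.

The standard route with digits $(y,0)$ exists in $G_{j,h}$, and its cost (2.9) is nonpositive. So no test derived from $G_{j,h}$ contains it. By (a), some vertex $v$ satisfies $|h-8v|\le1$, and this vertex is unique. By (b), it is adjacent to each of $z_1,\dots,z_{j-1}$. Taking $z_j=v$ gives $|\lambda-t(z_1,\dots,z_j)|\le3\theta_j/2$. □

**Lemma 2.5** *Let $M\ge1$, and let $\Gamma$ be any polygon that contains $(0,M)$ and on which $|c|+|d|\le M$. Let $\rho>0$, with $\rho M$ smaller than a suitable absolute constant, and put $\sigma=\rho/4$. Let $\tilde D$ be the Minkowski sum of*

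$$\Gamma_\rho=\{(2\rho c,\rho^2d)\mid(c,d)\in\Gamma\}$$

*and the four segments from the origin to $\frac12(1,\pm\sigma)$ and $\frac12(\pm\sigma,1)$. Then the value of* P *is*

$$A_1A_2\big(1-\rho^2\Phi^*+O(\rho^3M)\big), \tag{2.11}$$

*where $A_1=1+\sigma+\rho^2M$ and $A_2=1+\sigma+2\rho(\max_\Gamma c-\min_\Gamma c)$.*

*Proof* The function $f$ is additive under Minkowski sums. For $|s|\le1$, the four segments contribute $1+\max\{|s|,\sigma\}$ to each of $f(s,-1)$ and $f(1,s)$. The contributions of $\Gamma_\rho$ are nonnegative. Their sizes and their Lipschitz constants in $s$ are $O(\rho M)$.

For $|s|\ge1/2$ we get $F(s)\ge9/5$, whereas $F(0)=1+O(\rho M)$. For $\sigma<|s|<1/2$, the derivative of $\ln F$ with respect to $|s|$ is almost everywhere at least

$$\frac2{1+|s|}-\frac{2|s|}{1+s^2}-O(\rho M)\ge\frac43-\frac45-O(\rho M)>0.$$

The minimum is therefore attained at some $s=\rho\lambda$ with $|\lambda|\le1/4$.

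For such $s$, the functional $(s,-1)$ takes the values $\rho^2(2\lambda c-d)$ on $\Gamma_\rho$. Their maximum is $\rho^2(\lambda^2-\Phi(\lambda))$, and their minimum is $-\rho^2M$. Hence

$$f(s,-1)=A_1+\rho^2(\lambda^2-\Phi(\lambda)),\qquad f(1,s)=A_2+O(\rho^3M).$$

We have $A_1=1+O(\rho)$ and $|\lambda^2-\Phi(\lambda)|\le M$. Multiplying the two expressions and dividing by $1+\rho^2\lambda^2$ gives, uniformly in $\lambda$,

$$F(\rho\lambda)=A_1A_2\big(1-\rho^2\Phi(\lambda)+O(\rho^3M)\big).$$

Minimizing over $\lambda$ proves (2.11). □

**Theorem 2.6** *Restrict* P *to planar networks with integer weights of $O(\log^2n)$ bits. Under ETH there is $\alpha>0$ such that no algorithm solves it in $O(n^{\alpha\log n})$ time, and none approximates it within a factor $1+\epsilon$ in $n^{O(1)}\epsilon^{-\alpha}$ time. If it has a polynomial algorithm, then* FPT $=$ W[1].

*Proof* The arc weights of the network in Lemma 2.4 are $O(1)$ in absolute value. Choose an integer $M=O(n)$, $M\ge1$, that bounds $|c|+|d|$ on all paths. Add an arc of weight $(0,M)$ from the source to the sink. Lemma 2.4 remains true.

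Let $\rho$ be the largest power of $1/2$ below $\gamma/(CM)$, where $C$ is a large absolute constant. Replace each weight $(c,d)$ by $(2\rho c,\rho^2d)$. Then append four pairs of parallel arcs in series, one pair for each segment of Lemma 2.5. The network stays planar.

By Lemmas 2.4 and 2.5, the least area is at most $A_1A_2(1-3\rho^2\gamma/4)$ if $H$ has a $k$-clique. Otherwise it is at least $A_1A_2(1-\rho^2\gamma/4)$. The numbers $A_1,A_2$ are computable in time polynomial in the size of the network.

We have $4^k\le n\le4^k(km)^{O(1)}$. The weights have a common denominator of $O(k\log(km))=O(\log^2n)$ bits, which we clear. A polynomial algorithm for P would thus decide the $k$-clique problem in $2^{O(k)}m^{O(1)}$ time. This gives FPT $=$ W[1] (see [2]).

If $m\le k3^k$, then $\log n=O(k)$, and the relative gap between the two cases is $2^{-O(k^2)}$. Either of the other two algorithms would decide the clique problem in $2^{O(\alpha k^2)+O(k)}$ time. For small $\alpha$ this contradicts (E) with $r=1$. □

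For general polytopes, a linearization like that of [12] removes the factor $4^k$.

**Theorem 2.7** *The problem* P *is NP-hard when $\tilde D$ is the planar projection of a polytope given by rational linear inequalities.*

*Proof* Replace each test derived from $G_{j,h}$ by the following polytope. Its variables are probability distributions for the single digits $y_1,\dots,y_{j-1}\in\{0,\dots,m-1\}$ and for all pairs of them, with consistent marginals. If the test prescribes $u$ at $i$, we require $y_i=u$ with probability one.

Expand (2.9) and replace each monomial in $y$ by its expectation. The result has the form (2.3), with $c$ and $d$ affine in the variables. Let $\Gamma$ be the convex hull of the images of all these polytopes.

Point masses reproduce the routes used in the second half of the proof of Lemma 2.4. Hence $\Phi^*\le0$ if $H$ has no $k$-clique.

If $z$ is a $k$-clique, take $\lambda$ and $e$ as in the first half of that proof, and put $\Delta_i=(z_i-y_i)\delta_i$. The linearized square is

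$$e^2+\sum_{i<j}\Big(\mathrm E\Delta_i^2+2e\,\mathrm E\Delta_i+2\sum_{i<i'<j}\mathrm E\Delta_i\Delta_{i'}\Big)\ \ge\ e^2+0.46\sum_{i<j}\delta_i\,\mathrm E|\Delta_i|.$$

Here we used $\Delta_i^2\ge\delta_i|\Delta_i|$, $|e|\le0.26\,\delta_i$, $|\Delta_{i'}|\le(m-1)\delta_{i'}$ and (2.10). If the test prescribes some $u\ne z_i$ at $i$, the right side is at least $0.46\,\delta_i^2\ge\theta_j^2$. Otherwise it is at least $e^2\ge\theta_j^2$. Thus $\Phi^*\ge\gamma$.

The convex hull of $\Gamma$ and a suitable point $(0,M)$ is a projection of a linear system of polynomial size. To obtain it, multiply the constant terms of each system by a new nonnegative variable, and let these variables sum to one. Four more variables supply the segments. Lemma 2.5 now gives a polynomial reduction from the clique problem, as in Theorem 2.6. □

## 3 Minimum-Product and Risk-Averse Paths

### 3.1 Formulation of the problem

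Fix $p\ge2$ and a function $\varphi$ on the positive orthant of $R^p$. For a network with positive weights, consider

$$\mathrm Q(\varphi)\ \left|\ \begin{array}{ll}\text{minimize}&\varphi(x)\\ \text{subject to}&x\text{ is the weight of a path.}\end{array}\right. \tag{3.1}$$

Put $r=p-1$ and write $x=(x',x_p)$. We call $\varphi$ *curved* if there is a positive rational point $\bar x$ with the following properties:

- Near $\bar x$, the function $\varphi$ is of class $C^3$ and $\partial\varphi/\partial x_p>0$.
- The level set through $\bar x$ is locally a graph $x_p=g(x')$, where $\nabla g(\bar x')$ is rational and $\nabla^2g(\bar x')$ is rational and positive definite.

Here are three examples, each with $\bar x=(1,\dots,1)$. In the last two, arcs have independent random travel times, $x_1$ is the variance of a path and $x_2$ is its mean.

1. *Minimum product.* For $\varphi=x_1\cdots x_p$ we have $g=1/(x_1\cdots x_r)$. Its Hessian at $\bar x'$ is the identity plus the all-ones matrix.
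2. *Mean plus standard deviation.* For $\varphi=x_2+\kappa\sqrt{x_1}$, with a fixed rational $\kappa>0$, we have $g=1+\kappa-\kappa\sqrt{x_1}$.
3. *Arrival on time.* For normally distributed travel times, maximizing the probability of meeting a deadline $\tau$ means minimizing $\varphi=(x_2-\tau)/\sqrt{x_1}$. For $\tau=2$ we have $g=2-\sqrt{x_1}$.

### 3.2 Paths on a paraboloid

**Lemma 3.1** *Given $H$, $r$ and $k$, one can construct a planar network with $4^k\le n\le4^k(rkm)^{O(1)}$ nodes and weights $(c,d)\in R^r\times R$, together with a rational $\gamma\in(0,1]$, such that*

$$\min_{\text{paths}}\,(d-\|c\|^2)\ \begin{cases}=0&\text{if $H$ has an $rk$-clique,}\\ \ge\gamma&\text{otherwise.}\end{cases}$$

*The entries of the arc weights are $O(1)$ in absolute value. They and $\gamma$ have a common denominator of $O(k\log(rkm))$ bits. The construction takes time polynomial in $n$.*

*Proof* Let $W=m^3+km$. Index the positions of the clique by pairs $(l,i)$, with $1\le l\le r$ and $1\le i\le k$.

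A *block* consists of $r$ copies of $G_k(0)$ joined by tied steps, where copy $l$ uses the parameter $\lambda_l$. Take one base block and one block for each pair of distinct positions. There are $B=1+\binom{rk}2$ blocks. Join them by steps of cost zero that allow any change of value, and divide all costs by $B$. Route costs then have the form (2.3).

Impose the following restrictions.

- In the base block, restrict the first layer to $0$. Restrict every layer with a one-element label to $\{0,\dots,m-1\}$.
- In the block for $(l,i)$ and $(l',i')$, restrict the first layer to the numbers $mu+m^2v$ with $u,v$ adjacent in $H$. In copy $l$, restrict the layers labeled $\{i\}$ to the numbers $u+mu+m^2v$. In copy $l'$, restrict the layers labeled $\{i'\}$ to the numbers $v+mu+m^2v$. In these last two restrictions, $u$ and $v$ range over all vertices.

Put $\gamma=\delta_k^2/(5B)$. By Theorem 2.2, each copy contributes a nonnegative cost for every $\lambda$.

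Suppose that $(z_{l,i})$ is a clique. In copy $l$ of each block, use the standard route with digits $z_l=(z_{l,1},\dots,z_{l,k})$. Use the start $0$ in the base block, and the start $mz_{l,i}+m^2z_{l',i'}$ in the block for $(l,i),(l',i')$. All restrictions hold. The total cost is $\sum_l(\lambda_l-t(z_l))^2$, so $d=\|c\|^2$.

Conversely, suppose that a route has $d-\|c\|^2<\gamma$. It then costs less than $\gamma$ at $\lambda=c$. By Theorem 2.2 it is standard in every copy. Consequently, all copies within a block have the same start.

Two copies with the same parameter and different digits would together cost at least $\delta_k^2/(2B)$, by (2.4) and (2.6). Hence all copies using $\lambda_l$ have the same digits $z_l$. The base block forces these digits into $\{0,\dots,m-1\}$.

In the block for $(l,i),(l',i')$, the start is $mu+m^2v$ for some adjacent $u,v$. Uniqueness of base-$m$ expansions and the restrictions give $z_{l,i}=u$ and $z_{l',i'}=v$. Thus $(z_{l,i})$ is a clique.

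Finally, apply Lemma 2.3. Add an arc of weight $(0,1)$ from source to sink, so that a path always exists. The integer $5B\,4^k\beta^{2k}$ is a common denominator. □

### 3.3 Worst-case complexity of Q

**Theorem 3.2** *Under ETH there is an absolute constant $\alpha>0$ such that the following hold for every fixed $p\ge2$ and every curved $\varphi$. They hold even for planar networks whose positive rational weights have numerators and a common denominator of $O(\log^2n)$ bits.*

*(i) No algorithm solves $\mathrm Q(\varphi)$ in $O(n^{\alpha p\log n})$ time.*

*(ii) If $\varphi>0$, no algorithm finds a path within a factor $1+\epsilon$ of the optimum in $n^{O(1)}\epsilon^{-\alpha p}$ time.*

*Without assuming ETH, a polynomial algorithm for any one such $\mathrm Q(\varphi)$ implies* FPT $=$ W[1].

*Proof* We shrink the network of Lemma 3.1 until the paraboloid is indistinguishable, at precision $\gamma$, from the level set of $\varphi$.

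Let $\rho$ be the largest power of $1/2$ below $\gamma/(Cn^3)$, where $C$ is a large constant depending on $\varphi$. All derivatives of $g$ below are taken at $\bar x'$. By rounding a Cholesky factor, compute a bounded dyadic matrix $T$, with entries of $O(\log(1/\rho))$ bits, such that

$$\|T^t\,\nabla^2g\;T-2I\|\le\rho.$$

Number the nodes $1,\dots,n$ in topological order, with the source first and the sink last. If the arc from $i$ to $j$ has weight $(c,d)$, give it the new weight

$$\frac{j-i}{n-1}\Big(\bar x',\ \bar x_p-\frac{\rho^2\gamma}2\Big)+\big(\rho Tc,\ \rho\,\nabla g^tTc+\rho^2d\big).$$

This is positive: each entry of the first term is $\Omega(1/n)$, and the second term is $O(\rho)$.

A path of old weight $(c,d)$ now has weight

$$x'=\bar x'+\rho Tc,\qquad x_p=\bar x_p+\rho\,\nabla g^tTc+\rho^2(d-\gamma/2).$$

Since $\|c\|$ and $|d|$ are $O(n)$, Taylor's formula gives

$$x_p-g(x')=\rho^2\big(d-\|c\|^2-\gamma/2\big)+O(\rho^3n^3). \tag{3.2}$$

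For large $C$, the error is at most $\rho^2\gamma/4$. Near $\bar x$, the difference $\varphi(x)-\varphi(\bar x)$ equals $x_p-g(x')$ times a factor lying between two positive constants.

If $H$ has an $rk$-clique, some path therefore has $\varphi(x)<\varphi(\bar x)$. Every path with $d-\|c\|^2\ge\gamma$ has $\varphi(x)\ge\varphi(\bar x)+\Omega(\rho^2\gamma)$. So $H$ has an $rk$-clique exactly when an optimal path satisfies $d-\|c\|^2<\gamma$. If $\varphi>0$, the same test works for a $(1+\epsilon)$-optimal path, where $\epsilon$ is a small constant multiple of $\rho^2\gamma$.

A polynomial algorithm would decide the $rk$-clique problem in $2^{O(k)}m^{O(1)}$ time. Any clique size can be raised to a multiple of $r$ by adding vertices adjacent to all others. Hence FPT $=$ W[1] would follow.

Now let $m\le rk3^k$. There is an absolute constant $C_0$ such that, once $k$ is large in terms of $\varphi$ and $r$,

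$$\log_2n\le C_0k,\qquad \log_2(1/\epsilon)\le C_0k^2.$$

Since $p\le2r$, an algorithm as in (i) or (ii) would decide the clique problem in $2^{O(\alpha rk^2)+o(k^2)}$ time, with an absolute implied constant. For a small absolute $\alpha$, this contradicts (E). □

**Corollary 3.3** *Assume ETH, and consider acyclic networks with positive integer weights, planar or not.*

*(i) For each fixed $p\ge2$, minimizing the product of $p$ path costs takes $n^{\Theta(p\log n)}$ time.*

*(ii) For each fixed rational $\kappa>0$, minimizing the mean plus $\kappa$ standard deviations takes $n^{\Theta(\log n)}$ time.*

*(iii) For independent normal travel times, and a deadline exceeding the least mean of a path, maximizing the probability of arriving on time takes $n^{\Theta(\log n)}$ time.*

*Proof* The lower bounds follow from Theorem 3.2 after clearing a common denominator $N$. In (i), multiply all weights by $N$. In (ii) and (iii), multiply variances by $N^2$, and multiply means and the deadline by $N$. Optimal paths are unchanged. Before scaling, every mean is close to $1$ and the deadline is $2$, so the condition in (iii) holds.

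The objectives in (i) and (ii) are quasiconcave. They attain their minima at vertices of $\tilde D$, and Theorem 2.1 applies.

In (iii), write the optimal value of $(x_2-\tau)/\sqrt{x_1}$ as $-\kappa^*<0$. The optimal paths are exactly the minimizers of the concave function $x_2+\kappa^*\sqrt{x_1}$. Hence one of them is again in the list of Theorem 2.1. □

## 4 Remarks

Under ETH, the problem P for networks and the problems of Corollary 3.3 are neither polynomially solvable nor NP-hard. Indeed, NP-hardness together with Theorem 2.1 would give a quasipolynomial algorithm for satisfiability. Theorem 3.2(ii) also shows, under ETH, that the polynomial dependence on $1/\epsilon$ in approximation schemes for products and for mean plus standard deviation [5,8,15,16] cannot be replaced by $\epsilon^{-o(1)}$.

Theorem 2.2 gives a short proof of the breakpoint bounds of [1,4,14]. Take $G_k(0)$ with $W=k2^k$. The $2^{k^2}$ digit strings in $\{0,\dots,2^k-1\}^k$ give distinct points on the parabola $d=c^2$, and no path lies below it. Lemma 2.3 therefore yields a planar network whose projection has $n^{\Omega(\log n)}$ vertices. Its weights have $O(\log^2n)$ bits, compared with $O(\log^3n)$ in [4,14]. This is optimal, since integer weights of $b$ bits allow only $O(n2^b)$ vertices.

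The lower bounds of Section 3 carry over to the assignment problem with nonnegative weights. Split each inner node into an outgoing and an incoming copy, joined by an edge of weight zero. Keep only the outgoing copy of the source and the incoming copy of the sink, and let each arc join the corresponding copies. Because the network is acyclic, perfect matchings correspond to paths of the same weight. We do not have a matching upper bound for assignments.
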